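# Spurious Optima of the Thermodynamic Variational Objective and the Schedules That Remove Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The Thermodynamic Variational Objective (TVO) tightens the evidence lower bound (ELBO) with a Riemann sum over a schedule of inverse temperatures. We show that the schedule also decides whether ascent on the bound can find the posterior. For finite latent spaces and unrestricted variational distributions, three properties are equivalent to three classical stochastic orders. The objective is a lower bound, has no spurious stationary point, or is concave, for every model, exactly when its average quadrature measure lies below the uniform distribution in the usual, hazard rate, or likelihood ratio order, respectively. Every fixed schedule except the ELBO fails the second test. With $d\ge2$ points, it has at least $d^n$ strict local maxima on a factorized model with $n$ binary latent variables. A randomly shifted linear schedule passes all three tests at the same cost. For exponential family encoders with bounded features and parameters, we prove a regret bound for this schedule. If the posterior is fixed and lies in the family, training converges to it with only two importance samples per step.

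## 1 Introduction

The ELBO is strictly concave in the variational distribution $q$, and its only stationary point is the posterior. Its bad local optima in $q$ therefore come from restricting or parameterizing the variational family. The TVO [2] is a tighter bound, built from a left Riemann sum along the geometric path from $q$ to the posterior. It is also the expected log weight of annealed importance sampling (AIS) [4] with exact transitions [3, 5].

Earlier work has asked where to place the points of this sum. Masrani et al. [2] tune a fixed schedule, and Brekelmans et al. [3] adapt it to the integrand. Nguyen et al. [1] choose it during training with a Gaussian process bandit, and report better learning and inference. Their regret bound treats the reward functions as an exogenous process, so it does not say where training ends. Zenn and Bamler [6] relate the limit of many points to the symmetrized KL divergence, and Rainforth et al. [7] show that tighter bounds can have noisier gradients. We know of no earlier result on the stationary points of the TVO in $q$.

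Our main contribution is to determine which schedules, fixed or random, preserve the landscape of the ELBO (Theorem 1). No fixed schedule with two or more points does. The traps appear with exact gradients and unrestricted $q$, for every sufficiently sharpened posterior, and they can bias the learned model (Theorem 2). Adaptivity alone does not remove them. On a model with one bit and enough importance samples, every rule that keeps its first nonzero point in a compact subinterval of $(0,1)$ can be trapped. This includes every rule using the search box of [1] (Theorem 3). Shifting the grid by a fresh uniform variable at each step removes all the traps, and gives global guarantees for exponential family encoders (Theorem 4).

Several ingredients are classical. Random temperatures appear in path sampling [8], and random shifts in numerical integration [9]. First-order phase transitions are a known obstacle to annealing [10]. Partial integrals of the TVO integrand are multiples of Rényi bounds [11, 12]. Part (c) of Theorem 1 is close in spirit to the characterization of additive divergences as mixtures of Rényi divergences [13], which we do not use.

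We recall the TVO in §2 and state the characterization in §3. We describe the traps in §4 and analyze shifted schedules in §5. All proofs are in the Appendix.

## 2 The Thermodynamic Variational Objective (TVO)

Throughout, the latent space $\mathcal Z$ is finite, and $p(x,z)$ and $q(z)=q(z|x)$ are positive. Let $\ell(z)=\log\frac{p(x,z)}{q(z)}$. The geometric path $\pi_s\propto q\,e^{s\ell}$ joins $\pi_0=q$ to the posterior $\pi_1$. We write $\mathbb E_s$, $\mathrm{Var}_s$ and $\mathrm{Cov}_s$ for moments under $\pi_s$, and set

$$\psi(s)=\log\mathbb E_0e^{s\ell},\qquad \eta(s)=\psi'(s)=\mathbb E_s\ell,\qquad \psi''(s)=\mathrm{Var}_s\ell. \tag{1}$$

Then $\eta(0)$ is the ELBO and $\int_0^1\eta=\log p(x)$. The symmetrized divergence is

$$J=\eta(1)-\eta(0)=D_{\rm KL}[q\|\pi_1]+D_{\rm KL}[\pi_1\|q].$$

A *schedule* with $d$ points is a sequence $0=\beta_0<\dots<\beta_{d-1}<1$. With $\beta_d=1$ and $\Delta_j=\beta_{j+1}-\beta_j$,

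$$\mathrm{TVO}_{\boldsymbol\beta}=\sum_{j=0}^{d-1}\Delta_j\,\eta(\beta_j). \tag{2}$$

For a parameterized $q_\phi$, its gradient is $B_{\boldsymbol\beta}(\nabla_\phi\log q_\phi)$, where

$$B_{\boldsymbol\beta}(f)=\sum_{j=0}^{d-1}\Delta_j\Big[(1-\beta_j)\mathrm{Cov}_{\beta_j}(f,\ell)-\mathbb E_{\beta_j}f+\mathbb E_0f\Big]. \tag{3}$$

Self-normalized importance sampling (SNIS) draws $S$ independent samples from $q$. It replaces $q$ by their empirical distribution in the definition of $\pi_s$, and keeps the function $\ell$. Hats denote the resulting quantities, and $S=\infty$ denotes exact expectations. Any identity or inequality that holds for all pairs $(q,\ell)$ thus holds, with hats, for every sample.

The plug-in form of the covariance gradient estimator of [2] is $\hat B_{\boldsymbol\beta}(\nabla_\phi\log q_\phi)-\hat{\mathbb E}_0\nabla_\phi\log q_\phi$. Its second term has mean zero. We call $\hat g=\hat B_{\boldsymbol\beta}(\nabla_\phi\log q_\phi)$ the *centered* estimator.

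## 3 From Integration Schedules to Stochastic Orders

Suppose that a schedule is drawn afresh from some distribution at each step. Training then targets the average of (2), which is

$$\mathcal L_\mu(q)=\int\eta\,d\mu,\qquad \mu=\mathbb E\sum_{j=0}^{d-1}\Delta_j\,\delta_{\beta_j}. \tag{4}$$

We call $\mu$ the *quadrature measure*. Fixed schedules are a special case. We write $G_\mu=\log p(x)-\mathcal L_\mu$ for the gap, and $B_\mu(f)$ for the integral of the bracket in (3) against $\mu$.

Let $\bar\mu(s)=\mu((s,1))$, and let $\beta^+(s)$ be the first of $\beta_1,\dots,\beta_d$ that exceeds $s$. Then $\bar\mu(s)=\mathbb E[1-\beta^+(s)]\le(1-s)\Pr(\beta_{d-1}>s)$. Hence every quadrature measure is a probability measure on $[0,1)$ with

$$\mu(\{0\})>0,\qquad \bar\mu(s)=o(1-s)\ \text{ as } s\uparrow1. \tag{5}$$

Its *profile* is the right-continuous function

$$\rho(s)=1-\frac{\bar\mu(s)}{1-s},\qquad \rho(0)=\mu(\{0\}),\quad \rho\le1,\quad \rho(1^-)=1. \tag{6}$$

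We compare $\mu$ with the uniform distribution $\mathsf U$ on $[0,1]$ in three standard orders [14], each stronger than the one before.

- **Usual order.** $\mu\le_{\rm st}\mathsf U$ means that $\rho\ge0$.
- **Hazard rate order.** $\mu\le_{\rm hr}\mathsf U$ means that $\rho$ is nondecreasing.
- **Likelihood ratio order.** $\mu\le_{\rm lr}\mathsf U$ means that the restriction of $\mu$ to $(0,1)$ has a nonincreasing density.

Below, "every model" means every finite $\mathcal Z$ and every positive $p(x,\cdot)$. The distribution $q$ ranges over the open probability simplex.

**Theorem 1.** *Let $\mu$ be a probability measure on $[0,1)$ satisfying (5).*

*(a) $\mathcal L_\mu\le\log p(x)$ for every model and every $q$ if and only if $\mu\le_{\rm st}\mathsf U$.*

*(b) The posterior is the only stationary point of $\mathcal L_\mu$ for every model if and only if $\mu\le_{\rm hr}\mathsf U$. In that case $\rho$ is a distribution function, with an atom $\rho(0)$ at zero, and*

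$$G_\mu=\int D_{\rm KL}[\pi_s\|\pi_1]\,d\rho(s),\qquad B_\mu(\ell)=\int(1-s)^2\,\mathrm{Var}_s\ell\;d\rho(s)\ \ge\ \mu(\{0\})\,\mathrm{Var}_q\ell. \tag{7}$$

*Otherwise there are models with two latent states in which $\mathcal L_\mu$ has a strict local maximum with $D_{\rm KL}[q\|\pi_1]$ arbitrarily large.*

*(c) $\mathcal L_\mu$ is concave in $q$ for every model if and only if $\mu\le_{\rm lr}\mathsf U$. In that case it is strictly concave.*

Every quadrature measure passes test (a). By (7), the objectives that pass test (b) are averages of the ELBOs of the annealed distributions $\pi_s$. Those that pass test (c) have no spurious local maxima over any convex variational family, whether or not it contains the posterior.

Test (b) requires continuous randomness. If $\mu\neq\delta_0$ is purely atomic, then $\bar\mu'=0$ almost everywhere, so $\rho'=-\bar\mu/(1-s)^2<0$ on a set of positive measure. Thus no fixed schedule passes, and no mixture of countably many schedules passes, apart from the ELBO.

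## 4 Spurious Optima

Our main example is the *one-bit model*. Here $\mathcal Z=\{0,1\}$, $\pi_1(1)=\sigma(c)$ and $q_\phi(1)=\sigma(\phi)$, where $\sigma$ is the logistic function. The variational family is unrestricted.

For $b\in(0,1)$, put $\phi_c(b)=-cb/(1-b)$. When $c$ is large and $\phi=\phi_c(b)$, the path switches abruptly from $z=0$ to $z=1$ at $s=b$. Lemma 2 shows that, at continuity points of $\rho$,

$$G_\mu/c\ \longrightarrow\ \rho(b)\qquad(c\to\infty). \tag{8}$$

So the profile is the limiting landscape. For a fixed schedule it is a sawtooth. The Riemann sum misses the jump of the integrand between $b$ and the next schedule point. Making $q$ worse moves $b$ toward that point, and this tightens the bound.

### 4.1 Fixed Schedules

**Theorem 2.** *Fix any schedule with $d\ge2$ points.*

*(a) For all large $c$, the TVO of the one-bit model has at least $d-1$ strict local maxima besides the posterior. Each has $D_{\rm KL}[q\|\pi_1]=c+o(1)$. For $n$ independent copies and factorized $q$, there are at least $d^n$ strict local maxima, and only one is global.*

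*(b) Let $q_0$ be a positive distribution on any finite $\mathcal Z$. Let $H$ be a nonconstant function with set of maximizers $\mathcal Z^*$, and let $\delta\in(0,1)$. Suppose the posterior is proportional to $q_0e^{cH}$, so that $\pi_1(\mathcal Z^*)\to1$ as $c\to\infty$. For all large $c$ there is a distribution $q^\circ\propto q_0e^{\phi H}$ with the following property. Every continuous path that starts close enough to $q^\circ$, and along which the TVO does not decrease, has $q(\mathcal Z^*)<\delta$ throughout.*

*(c) Consider the mixture $\frac12\mathcal N(-m,v)+\frac12\mathcal N(m,v)$ with unknown variance $v$ and a free distribution $q(\cdot|x_i)$ for each data point. Let $x_i=\pm m+\xi_i$ for $i\le n$, with the signs and $\xi_i$ fixed and $\hat v=\frac1n\sum_i\xi_i^2>0$. As $m\to\infty$, the maximum likelihood estimate tends to $\hat v$. For each integer $1\le r<n/2$, the summed TVO has a joint local maximum in $(v,q)$ with*

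$$v\ \longrightarrow\ \frac{n}{n-2r}\,\hat v .$$

Part (b) applies to gradient flow in every exponential family with base measure $q_0$ whose statistics span $H$. Examples are categorical distributions and Ising models. Part (c) shows that a parameter can be wrong by an arbitrary factor. In the model of part (a), one Gibbs sweep samples $\pi_s$ exactly, so the same traps occur for the AIS bound with Gibbs transitions.

Moderate values of $c$ suffice. For $c=20$ and $\boldsymbol\beta=(0,\frac12)$, the gap at $\phi=0,-3,-14,-20$ is about $4.3,\ 7.9,\ 3.8,\ 10.0$.

### 4.2 Adaptive Schedules

Next let the schedule depend on the history of training. Consider $\phi_{t+1}=\phi_t+\gamma_tg_t$ in the one-bit model, with deterministic steps $\gamma_t\ge0$. The iterates may be projected onto any closed interval containing $\phi_1$ and $c$.

**Theorem 3.** *(a) Fix $0<a\le a'<1$, and let $c$ be large enough. Let $2c^2\le S\le\infty$ and $\phi_1\le-2\log c$, and let $g_t$ be either estimator of §2. Suppose each schedule is chosen by an arbitrary rule before that step's samples are drawn, with any number of points and with $\beta_1\in[a,a']$. Then*

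$$\Pr\big(D_{\rm KL}[q_{\phi_t}\|\pi_1]\ge c-1\text{ for all }t\big)\ \ge\ 1-c^2\sum_t\gamma_t^2 .$$

*(b) Let $c>0$, $S=\infty$ and $\phi_1=-c$. Suppose each step uses a schedule that maximizes the current TVO among those with $d\ge2$ points. Then $\phi_{T+1}\le-c/2$ whenever $\sum_{t\le T}\gamma_t\le e^{c/2}/4$.*

Taking $[a,a']=[0.05,0.95]$ covers every sequence of actions available to the bandit of [1], although at larger $S$ than is used there. For the log-uniform baseline of [1], the gradient already points the wrong way at $S=50$. Take $\beta_1=0.025$, $q_\phi(1)=1/50$ and $c-\phi=800$. Inequality (17) then gives a mean update below $-0.19$, wherever the remaining points lie.

## 5 Removing Spurious Optima with Random Shifts

### 5.1 Shifted Schedules

Let $d\ge2$ and $h=1/(d-1)$, and let the *warp* $\Gamma$ be an increasing bijection of $[0,1]$. The *shifted schedule* is

$$\beta_j=\Gamma\big((j-U)h\big),\qquad j=1,\dots,d-1,\qquad U\sim\mathsf U. \tag{9}$$

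We call it *linear* when $\Gamma(u)=u$.

> **Algorithm 1: TVO with a shifted schedule**
>
> Input: $d$, $S$, warp $\Gamma$, steps $\gamma_t$, convex set $\Phi$, initial point $\phi_1\in\Phi$. For $t=1,\dots,T$:
>
> 1. Receive a data point $x_t$ and model parameters $\theta_t$.
> 2. Draw a fresh $U$ and form the schedule (9).
> 3. Independently draw $S$ samples from $q_{\phi_t}(\cdot|x_t)$ and compute the centered estimator $\hat g_t$.
> 4. Let $\phi_{t+1}$ be the Euclidean projection of $\phi_t+\gamma_t\hat g_t$ onto $\Phi$.

**Proposition 1.** *(a) If $1-\Gamma$ is log-concave, the shifted schedule satisfies $\mu\le_{\rm hr}\mathsf U$.*

*(b) The shifted linear schedule satisfies $\mu\le_{\rm lr}\mathsf U$, and*

$$\mathcal L_\mu=\frac h2\,\mathrm{ELBO}+\frac1h\int_{1-h}^1\psi(s)\,ds. \tag{10}$$

*(c) The supremum of $G_\mu/J$ over all models and all $q\ne\pi_1$ equals $\frac1{2(d-1)}$ for the shifted linear schedule. It is at least $\frac1d$ for every fixed schedule with $d$ points, and at least $\frac1{2d}$ for every random one.*

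Part (a) covers every convex warp. This includes the power schedules $u^k$ with $k\ge1$, and the warps $(k^u-1)/(k-1)$ with $k>1$, which resemble log-uniform spacing. Part (c) shows that shifting costs nothing in worst-case tightness.

From now on the encoder is an exponential family,

$$q_\phi(z|x)\propto q_0(z|x)\exp\langle\phi,F(x,z)\rangle. \tag{11}$$

Unrestricted encoders on a finite data set are a special case. Since (7) holds for every sample, the bias of SNIS creates no false fixed points. For $\theta$ we use the estimator of [2],

$$\sum_j\Delta_j\Big[\hat{\mathbb E}_{\beta_j}\nabla_\theta\log p_\theta(x,z)+\beta_j\widehat{\mathrm{Cov}}_{\beta_j}\big(\nabla_\theta\log p_\theta(x,z),\ell\big)\Big].$$

**Corollary 1.** *Let $p_\theta$ be differentiable in $\theta$. Suppose that, for each $\theta$, some member of (11) equals the posterior at all points of a finite data set. Draw schedules with $\mu\le_{\rm hr}\mathsf U$, independently of the samples, and let $2\le S\le\infty$. Then the mean update of $(\theta,\phi)$, summed over the data, vanishes if and only if $q_\phi$ is the posterior at every data point and $\theta$ is a stationary point of the log-likelihood.*

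### 5.2 Convergence Analysis

We now allow the posterior to drift, as it does while $\theta$ is being learned, and to lie slightly outside the family. Write $\operatorname{osc}f=\max_zf-\min_zf$.

**Theorem 4.** *Run Algorithm 1 with the linear warp, $d\ge2$ and $2\le S\le\infty$. Assume that $\|F(x,z)-F(x,z')\|\le1$ for all $x,z,z'$, and that $\Phi$ is compact and convex with diameter at most $R>0$. Let $x_t$, $\theta_t$ and $\phi_t^*\in\Phi$ depend arbitrarily on the past, subject to*

$$\operatorname{osc}\ \log\frac{p_{\theta_t}(x_t,\cdot)}{q_{\phi_t^*}(\cdot|x_t)}\le\epsilon .$$

*Put $\Lambda=R+\epsilon$, $\kappa=24\max\{1,h\Lambda\}^2$ and $P_T=\mathbb E\sum_{t<T}\|\phi^*_{t+1}-\phi^*_t\|$. Use deterministic steps such that $\alpha_t=h\gamma_t$ satisfies $0\le\alpha_t\le1/\big(2\kappa(1+\sqrt\Lambda)^2\big)$, and set*

$$C_T=R^2+2RP_T+\frac{\epsilon^2}2\sum_{t\le T}\alpha_t .$$

*Let $\ell_t$ and $J_t$ be the log weight and symmetrized divergence in round $t$.*

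*(a) For every $S$, $\ \sum_{t\le T}\alpha_t\,\mathbb E\,\mathrm{Var}_{q_{\phi_t}}\ell_t\le4C_T$.*

*(b) For $S=\infty$, $\ \sum_{t\le T}\alpha_t\,\mathbb EJ_t\le\kappa C_T$.*

*(c) For every $S$, if $x_t$ and $\theta_t$ are constant, $\epsilon=0$ and $\sum_t\alpha_t=\infty$, then $q_{\phi_t}$ converges to the posterior almost surely.*

With exact expectations and the largest allowed step, part (b) gives

$$\frac1T\sum_{t\le T}\mathbb EJ_t\ \le\ \frac{2\kappa^2(1+\sqrt\Lambda)^2(R^2+2RP_T)}T+\frac{\kappa\epsilon^2}2. \tag{12}$$

This bound involves neither $|\mathcal Z|$ nor the dimension of $\phi$, and it does not grow with $d$.

Theorems 3 and 4 give two separations on the one-bit model.

- In the setting of Theorem 3(a), take $\Phi=[\phi_1,c]$ and $\gamma_t=\gamma/t$ with $\gamma$ small. Every rule with $\beta_1\in[a,a']$ stays trapped with probability at least $0.99$. Algorithm 1 converges almost surely with the same steps and sample size.
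- In the setting of Theorem 3(b), take $\Phi=[-c,c]$, fixed $d$, and the step used in (12). The tightest schedule needs exponentially many steps in $c$. Algorithm 1 has $\sum_t\mathbb EJ_t=O(c^7)$.

Centering matters when $d$ is large. By Lemma 3(c), $\|\hat g\|$ is of order at most $\max_j\Delta_j$ for each sample. As the schedule is refined, the uncentered estimator therefore tends to $-\hat{\mathbb E}_0\nabla_\phi\log q_\phi$, which is pure noise. This may contribute to the deterioration with $d$ noted in [1, 2].

## 6 Conclusion

Validity, absence of spurious stationary points, and concavity of the TVO correspond to three nested stochastic orders. A fixed schedule with two or more points satisfies only the first, while a shifted linear schedule satisfies all three. This gives a provable reason to vary the schedule during training. It also suggests letting a tuner such as that of [1] choose a convex warp, with a random shift applied afterwards.

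Our results concern finite latent spaces. The training guarantees use exponential family encoders and plain gradient steps, and do not cover general neural encoders. We ran no experiments. In [1] the bandit outperforms uniformly random schedules on image data, so tuning can still matter. We do not know how often the traps occur on such benchmarks.

## 7 Broader Impact

This work is theoretical. Its main practical warning is that a converged annealed bound does not show that the encoder is close to the posterior. This matters whenever the encoder is used on its own to report uncertainty.

## References

[1] V. Nguyen, V. Masrani, R. Brekelmans, M. A. Osborne, F. Wood. Gaussian process bandit optimization of the thermodynamic variational objective. NeurIPS, 2020.

[2] V. Masrani, T. A. Le, F. Wood. The thermodynamic variational objective. NeurIPS, 2019.

[3] R. Brekelmans, V. Masrani, F. Wood, G. Ver Steeg, A. Galstyan. All in the exponential family: Bregman duality in thermodynamic variational inference. ICML, 2020.

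[4] R. M. Neal. Annealed importance sampling. Statistics and Computing, 2001.

[5] R. Grosse, C. Maddison, R. Salakhutdinov. Annealing between distributions by averaging moments. NeurIPS, 2013.

[6] J. Zenn, R. Bamler. Differentiable annealed importance sampling minimizes the symmetrized Kullback-Leibler divergence between initial and target distribution. arXiv:2405.14840, 2024.

[7] T. Rainforth, A. Kosiorek, T. A. Le, C. Maddison, M. Igl, F. Wood, Y. W. Teh. Tighter variational bounds are not necessarily better. ICML, 2018.

[8] A. Gelman, X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. Statistical Science, 1998.

[9] R. Cranley, T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. SIAM Journal on Numerical Analysis, 1976.

[10] J. Skilling. Nested sampling for general Bayesian computation. Bayesian Analysis, 2006.

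[11] Y. Li, R. Turner. Rényi divergence variational inference. NeurIPS, 2016.

[12] J. Chen, D. Lu, Z. Xiu, K. Bai, L. Carin, C. Tao. Variational inference with Hölder bounds. arXiv:2111.02947, 2021.

[13] X. Mu, L. Pomatto, P. Strack, O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. Econometrica, 2021.

[14] M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[15] L. Richter, A. Boustati, N. Nüsken, F. Ruiz, Ö. D. Akyildiz. VarGrad: a low-variance gradient estimator for variational inference. NeurIPS, 2020.

[16] J. Bornschein, Y. Bengio. Reweighted wake-sleep. ICLR, 2015.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Supporting Lemmas

For $f:\mathcal Z\to\mathbb R$, let $u_f(s)=(1-s)(\mathbb E_sf-\mathbb E_0f)$. Since $\partial_s\mathbb E_sf=\mathrm{Cov}_s(f,\ell)$, the bracket in (3) is $u_f'(\beta_j)$. So $B_\mu(f)=\int u_f'\,d\mu$. This is linear in $f$ and vanishes on constants.

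**Lemma 1.** *$B_\mu(f)$ is the derivative of $\mathcal L_\mu$ at $\tau=0$ along $q_\tau\propto qe^{\tau f}$. Moreover,*

$$G_\mu=\int_0^1(1-s)\rho(s)\,\psi''(s)\,ds,\qquad B_\mu(f)=-\int_0^1(1-s)\rho(s)\,u_f''(s)\,ds. \tag{13}$$

*Proof.* Along $q_\tau$, the log weight is $\ell-\tau f+\log\mathbb E_0e^{\tau f}$, and $\pi_s$ is tilted by $e^{(1-s)\tau f}$. Hence

$$\partial_\tau\eta(s)\big|_{\tau=0}=(1-s)\mathrm{Cov}_s(f,\ell)-\mathbb E_sf+\mathbb E_0f=u_f'(s).$$

For $g\in C^1[0,1]$, Fubini's theorem gives $\int g\,d\mu=g(0)+\int_0^1\bar\mu\,g'$. Subtracting this from the same identity for $\mathsf U$ gives

$$\int_0^1g-\int g\,d\mu=\int_0^1(1-s)\rho(s)g'(s)\,ds.$$

Take $g=\eta$ for the first formula. For the second, take $g=u_f'$ and use $u_f(0)=u_f(1)=0$. ∎

For a fixed schedule, $(1-s)\rho(s)=\beta^+(s)-s$. The $j$th cell then contributes $D_{\rm KL}[\pi_{\beta_j}\|\pi_{\beta_{j+1}}]$ to the gap, which recovers the formula of [3].

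**Lemma 2.** *Let $\min H=0$ and $\max H=1$, and write $r_\phi\propto q_0e^{\phi H}$. Let the posterior be $r_c$, and let $q=r_{\phi_c(b)}$, where $b\in(0,1)$ is a continuity point of $\rho$. As $c\to\infty$,*

$$G_\mu/c\to\rho(b),\qquad J/c\to1/(1-b).$$

*Proof.* Let $A(\phi)=\log\sum_zq_0(z)e^{\phi H(z)}$. Its derivative increases from $0$ to $1$, so $A''$ is a probability density on $\mathbb R$.

Put $\lambda=c-\phi_c(b)=c/(1-b)$. Then $\ell=\lambda H+\text{const}$ and $\pi_s=r_{\lambda(s-b)}$, so $\psi''(s)=\lambda^2A''(\lambda(s-b))$. Let $k(s)=(1-s)\rho(s)$ on $[0,1)$ and $k=0$ elsewhere, so that $|k|\le1$. By (13) and dominated convergence,

$$G_\mu/\lambda=\int_{\mathbb R}k(b+y/\lambda)A''(y)\,dy\ \longrightarrow\ (1-b)\rho(b).$$

Replacing $k$ by the indicator of $[0,1)$ gives $J/\lambda\to1$. ∎

In the one-bit model, take $A(y)=\log(1+e^y)$. Directly from (4), the gap is

$$G(c,\phi)=A(c)-A(\phi)-(c-\phi)\int\sigma\big((1-s)\phi+sc\big)\,d\mu(s). \tag{14}$$

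This is holomorphic in $\phi$ on the strip $|\operatorname{Im}\phi|<\pi$. Taking $\mu=\delta_0$ shows that $D_{\rm KL}[q\|\pi_1]=c+o(1)$ at $\phi=\phi_c(b)$, uniformly for $b$ in compact subsets of $(0,1)$.

## B Proof of Theorem 1

The profile is right-continuous and has at most countably many discontinuities. Any strict inequality between finitely many of its values therefore also holds at nearby continuity points in $(0,1)$.

**(a)** If $\rho\ge0$, then $G_\mu\ge0$ by (13). If $\rho$ takes a negative value, Lemma 2 gives a model with $G_\mu<0$.

**(b)** At the posterior, $\ell$ is constant and $u_f=0$ for all $f$. So the posterior is always stationary.

Suppose $\rho$ is nondecreasing, and write $\rho(s)=\int_{[0,s]}d\rho$. Taylor's formula gives

$$D_{\rm KL}[\pi_b\|\pi_1]=\psi(1)-\psi(b)-(1-b)\psi'(b)=\int_b^1(1-s)\psi''(s)\,ds.$$

Also $u_\ell''=(1-s)\psi'''-2\psi''$, so $(1-s)u_\ell''=\big((1-s)^2\psi''\big)'$ and

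$$-\int_b^1(1-s)u_\ell''(s)\,ds=(1-b)^2\psi''(b).$$

Fubini's theorem in (13) now yields (7). If $q$ is not the posterior, then $\mathrm{Var}_q\ell>0$. The derivative in the direction $\ell$ is then positive, so $q$ is not stationary.

Suppose instead that $\rho$ is not nondecreasing. There are continuity points $0<b_1<b_2$ with $\rho(b_2)<\rho(b_1)\le1$. Since $\rho(1^-)=1$, there is a continuity point $b_3\in(b_2,1)$ with $\rho(b_3)>\rho(b_2)$.

By Lemma 2, for large $c$ the one-bit gap is smaller at $\phi_c(b_2)$ than at both $\phi_c(b_1)$ and $\phi_c(b_3)$. It therefore has a local minimum strictly between these last two points. The minimum is strict because (14) is analytic and nonconstant. At this minimum, $D_{\rm KL}[q\|\pi_1]=c+o(1)$.

**(c)** Suppose $\mu$ has a nonincreasing density on $(0,1)$. By (5), the density tends to zero at $1$. It therefore equals $M((s,1))$ almost everywhere, for a positive measure $M$ on $(0,1)$. Fubini's theorem gives

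$$\mathcal L_\mu=\mu(\{0\})\,\mathrm{ELBO}+\int\psi(b)\,dM(b). \tag{15}$$

For each $b$, the sum $\sum_zq(z)^{1-b}p(x,z)^b$ is concave in $q$, and hence so is its logarithm $\psi(b)$. The ELBO is strictly concave. So $\mathcal L_\mu$ is strictly concave.

Conversely, suppose $\mathcal L_\mu$ is concave for every model. For $\lambda>0$ and $b\in(0,1)$, take four states with

$$q\propto(1,1,e^{-\lambda b},e^{\lambda b}),\qquad \ell=(0,0,\lambda,-\lambda)+\text{const},\qquad f=(1,-1,0,0).$$

Then $\mathbb E_sf=0$ and $\mathbb E_sf^2=2\sigma'(\lambda(s-b))$. Along the line $q(1+\tau f)$, with the model fixed,

$$\psi_\tau(s)=\psi(s)+\log\mathbb E_s(1+\tau f)^{1-s},\qquad \partial_\tau^2\psi_\tau(s)\big|_{\tau=0}=-2s(1-s)\,\sigma'(\lambda(s-b)).$$

Concavity of $\int\psi_\tau'\,d\mu$ in $\tau$ therefore implies

$$\int\partial_s\big[s(1-s)\,\sigma'(\lambda(s-b))\big]\,d\mu(s)\ge0. \tag{16}$$

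Let $g\ge0$ be smooth with compact support in $(0,1)$, and put $\tilde g(b)=g(b)/(b(1-b))$. Multiply (16) by $\lambda\tilde g(b)$ and integrate over $b$. As $\lambda\to\infty$, the convolution of $\tilde g$ with the probability density $\lambda\sigma'(\lambda\,\cdot)$ tends to $\tilde g$ in $C^1$. Hence $\int g'\,d\mu\ge0$.

Thus the distributional derivative of $\mu$ on $(0,1)$ is nonpositive. So $\mu$ is given there by a nonincreasing function. ∎

## C Proof of Theorem 2

Let $m_j$ be the midpoint of $[\beta_j,\beta_{j+1}]$. On $[\beta_j,\beta_{j+1})$ we have $\rho(s)=(\beta_{j+1}-s)/(1-s)$. So $\rho(m_j)>0$ for every $j$, and $\rho(\beta_j^-)=0$ for $1\le j\le d-1$.

**(a)** For each $j=1,\dots,d-1$, apply the argument for Theorem 1(b) with $b_1=m_{j-1}$, $b_3=m_j$, and $b_2$ slightly below $\beta_j$. This gives strict local maxima in $d-1$ disjoint open intervals. By (13), the gap is positive for $\phi\ne c$, so the posterior is the unique global maximum.

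For independent copies and factorized $q$, the function $\psi$ is a sum over coordinates, and so is the TVO. Every choice of one strict local maximum per coordinate is therefore a strict local maximum.

**(b)** Normalize $H$ so that $\min H=0$ and $\max H=1$. Let $\zeta=1-\max_{z\notin\mathcal Z^*}H(z)>0$.

Suppose $q(\mathcal Z^*)=\delta$. Then some $z^*\in\mathcal Z^*$ has $q(z^*)\ge\delta/|\mathcal Z|$. For $z\notin\mathcal Z^*$,

$$\pi_{\beta_1}(z)\le\frac{\pi_{\beta_1}(z)}{\pi_{\beta_1}(z^*)}\le\frac{|\mathcal Z|}{\delta\min q_0}\,e^{-\beta_1\zeta c}.$$

Keep only the first cell of the gap, and apply the data processing inequality to the indicator of $\mathcal Z^*$. This gives

$$G_\mu\ge D_{\rm KL}[q\|\pi_{\beta_1}]\ge(1-\delta)\beta_1\zeta c-C,$$

where $C$ depends on neither $q$ nor $c$.

Choose $b\in(0,\beta_1)$ with $\rho(b)<(1-\delta)\beta_1\zeta$, and let $q^\circ=r_{\phi_c(b)}$. For large $c$ we have $q^\circ(\mathcal Z^*)<\delta$, and by Lemma 2 the gap at $q^\circ$ is strictly below the last bound. Both facts persist in a neighborhood of $q^\circ$. A continuous path from this neighborhood with nonincreasing gap cannot meet the set $\{q(\mathcal Z^*)=\delta\}$.

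**(c)** We first find the depth of the last trap in the one-bit model. Let $I_c=\{\phi_c(b):m_{d-2}\le b\le m_{d-1}\}$. For $\phi=\phi_c(b)\in I_c$, put $\lambda=c-\phi$ and $y=\lambda(\beta_{d-1}-b)$, so that $\lambda\Delta_{d-1}=c-y$.

In (14), the terms $A(c)-c$ and $A(\phi)$ tend to zero uniformly on $I_c$. So do the contributions of $\beta_0,\dots,\beta_{d-2}$. Hence

$$G(c,\phi)=c-(c-y)\sigma(y)+o(1).$$

Over $y\in\mathbb R$, the main term is minimized where $c-y=1+e^y$, and its value there is $y+1$. This minimizer is $y=\log c+o(1)$. It is in range for large $c$, because the endpoints of $I_c$ correspond to a negative and a positive multiple of $c$. Therefore

$$\min_{\phi\in I_c}G(c,\phi)=\log c+1+o(1).$$

By Lemma 2, the gap at the endpoints of $I_c$ is of order $c$. So the minimum is attained only in the interior.

Now consider the mixture. By symmetry, assume $x_i=m+\xi_i$. The $i$th posterior has log odds $c_i=2mx_i/v$, and the log-likelihood is

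$$\text{const}-\frac n2\log v-\frac{n\hat v}{2v}+\sum_i\log(1+e^{-c_i}).$$

For large $m$, the last sum lies in $[0,n\log2]$. It also tends to zero locally uniformly in $v$. So the maximum likelihood estimate tends to $\hat v$.

Let $v^*=n\hat v/(n-2r)$, and let $I\subset(0,\infty)$ be a compact interval with $v^*$ in its interior. Let $\phi_i$ be the log odds of $q(\cdot|x_i)$. Maximize the summed TVO over the compact set

$$v\in I,\qquad \phi_i\in I_{c_i}\ \ (i\le r),\qquad |\phi_i-c_i|\le1\ \ (i>r).$$

For large $m$ and each $v\in I$, all optimal $\phi_i$ satisfy their constraints strictly. The optimal gap is $\log(2mx_i)-\log v+1+o(1)$ for $i\le r$, and zero for $i>r$. Uniformly on $I$, the optimal value is thus

$$C_m-\Big(\frac n2-r\Big)\log v-\frac{n\hat v}{2v}+o(1),$$

where $C_m$ does not depend on $v$. The main term is uniquely maximized at $v^*$, so the maximizing $v$ tends to $v^*$. No constraint is then active, and the maximizer is a local maximum of the unconstrained problem. ∎

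## D Proof of Theorem 3

Write $\lambda=c-\phi$ and $w=\sigma(\phi)$. The score is $z-w$, and $\ell=\lambda z+\text{const}$.

**(a)** Let $N$ be the number of samples equal to one. Put $\hat w=N/S$ and $\hat w_j=\hat\pi_{\beta_j}(1)$. The centered estimator is

$$\hat g=\hat w+\sum_j\Delta_j\big[(1-\beta_j)\lambda\hat w_j(1-\hat w_j)-\hat w_j\big].$$

*The mean update.* Assume $\lambda>0$. The term $j=0$ is at most $a'\lambda\hat w$. If $N=0$, all terms vanish. If $N>0$ and $j\ge1$, the bracket is at most $-1+(1+\lambda)(1-\hat w_j)$, and $1-\hat w_j\le e^{-a\lambda}(S-N)/N$.

The identity $\binom Sk\frac{S-k}{k+1}=\binom S{k+1}$ gives

$$\mathbb E\Big[\frac{S-N}N;\,N>0\Big]\le2\,\mathbb E\,\frac{S-N}{N+1}\le\frac2w .$$

Also $1-a'\le\sum_{j\ge1}\Delta_j\le1$. The two estimators have the same mean, so both satisfy

$$\mathbb E\,g\ \le\ (1+a'\lambda)w-(1-a')(1-e^{-Sw})+\frac{2(1+\lambda)e^{-a\lambda}}w. \tag{17}$$

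The same calculation covers $S=\infty$, with $\hat w=w$.

Let $\phi^\circ=-2\log c$. For $\phi\in[\phi^\circ,\phi^\circ+1]$, we have $\lambda\sim c$, $\ (1+c^2)^{-1}\le w\le ec^{-2}$, and $Sw\ge1$. So (17) is negative on this interval for large $c$, for all allowed schedules at once.

*The escape probability.* Both estimators satisfy $|g|\le2+\lambda/4$. For large $c$, this is at most $c$ on $[\phi^\circ-1,\phi^\circ+1]$. We may assume $c\gamma_t\le1$ for all $t$, since otherwise the claim is trivial.

Let $V(\phi)=(\phi-\phi^\circ)_+^2$. The projection does not increase $V$, and

$$V(\phi+\gamma g)\le V(\phi)+2\gamma(\phi-\phi^\circ)_+\,g+\gamma^2g^2.$$

If $|\phi_t-\phi^\circ|\le1$, the conditional mean increase of $V$ is therefore at most $c^2\gamma_t^2$. If $\phi_t=\phi^\circ-1-y$ with $y>0$, then $\gamma_t|g_t|\le\gamma_t(c+y/4)\le1+y$, so $V$ remains zero.

Stop the process when $\phi_t$ first exceeds $\phi^\circ+1$. At that time $V>1$, while $V(\phi_1)=0$. So the probability of ever stopping is at most $c^2\sum_t\gamma_t^2$. Before stopping, $D_{\rm KL}[q\|\pi_1]\ge(1-w)c-\log2\ge c-1$ for large $c$.

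**(b)** For $\phi\ne c$, the function $\eta$ is strictly increasing, so adding a new point strictly increases the TVO. A maximizer over $0\le\beta_1\le\dots\le\beta_{d-1}\le1$ therefore has distinct interior points. It satisfies the first-order conditions

$$\Delta_j\eta'(\beta_j)=\eta(\beta_j)-\eta(\beta_{j-1}),\qquad 1\le j\le d-1.$$

Summation by parts gives

$$\sum_{j\ge1}(1-\beta_j)\big(\eta(\beta_j)-\eta(\beta_{j-1})\big)=\sum_{j\ge1}\Delta_j\big(\eta(\beta_j)-\eta(0)\big).$$

So the terms with $j\ge1$ cancel in (3) for $f=\ell$, leaving $B_{\boldsymbol\beta}(\ell)=\beta_1\mathrm{Var}_q\ell$. The gradient is therefore $B_{\boldsymbol\beta}(\ell)/\lambda=\beta_1\lambda w(1-w)$. On $[-c,-c/2]$ it lies in $(0,2ce^{-c/2}]$. Moving further than $c/2$ thus requires $\sum_t\gamma_t>e^{c/2}/4$. ∎

## E Proofs of Proposition 1 and Corollary 1

**Proposition 1(a).** Let $\bar\Gamma=1-\Gamma$, extended by zero beyond $1$, and let $v=\Gamma^{-1}(s)$. The next point after $v$ in the lattice $h(\mathbb Z-U)$ is $v+hU'$, with $U'$ uniform. Hence

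$$1-\rho(s)=\mathbb E\,\frac{\bar\Gamma(v+hU')}{\bar\Gamma(v)}.$$

For each fixed value of $U'$, log-concavity makes this ratio nonincreasing in $v$. So $\rho$ is nondecreasing.

**(b)** For the linear warp, $\bar\mu(s)=\mathbb E(1-s-hU')_+$. So $\mu$ has an atom $h/2$ at zero and the nonincreasing density $\min\{1,(1-s)/h\}$. For $g\in C^1[0,1]$, it follows that

$$\int g'\,d\mu=\frac h2g'(0)+\frac1h\int_{1-h}^1\big(g(s)-g(0)\big)\,ds. \tag{18}$$

Taking $g=\psi$ gives (10).

**(c)** Let $k(s)=(1-s)\rho(s)=\mathbb E[\beta^+(s)-s]$. By (13), $G_\mu\le J\sup k$, and Lemma 2 shows that this constant is sharp.

For the shifted linear schedule, $k(s)=\mathbb E\min\{hU',1-s\}$, whose supremum is $h/2$. For a fixed schedule, $\sup k=\max_j\Delta_j\ge1/d$. For a random one, $\sup k\ge\int_0^1k=\frac12\mathbb E\sum_j\Delta_j^2\ge1/(2d)$. ∎

**Corollary 1.** Let $q_{\phi^*}$ be the posterior. At the data point $x_i$, the log weight $\ell_i$ equals $\langle\phi^*-\phi,F(x_i,\cdot)\rangle$ up to a constant. Apply (7) to each sample and take expectations:

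$$\Big\langle\sum_i\mathbb E\,\hat g_i,\ \phi^*-\phi\Big\rangle=\sum_i\mathbb E\,\hat B_\mu(\ell_i)\ \ge\ \mu(\{0\})\Big(1-\frac1S\Big)\sum_i\mathrm{Var}_{q_\phi(\cdot|x_i)}\ell_i .$$

So the mean update of $\phi$ vanishes only if every $\ell_i$ is constant, that is, only at the posterior. Conversely, it does vanish there.

At the posterior, the SNIS weights are uniform and the covariance terms are zero. The mean update of $\theta$ is then $\sum_i\mathbb E_{\pi_1}\nabla_\theta\log p_\theta(x_i,z)=\sum_i\nabla_\theta\log p_\theta(x_i)$. ∎

## F Proof of Theorem 4

Let $\mu$ be the quadrature measure of the shifted linear schedule. Let $\nu$ be the probability measure with density $2(1-s)/h^2$ on $[1-h,1]$. Taking $g=u_f$ in (18) gives

$$B_\mu(f)=\frac h2\Big[\mathrm{Cov}_0(f,\ell)+\int(\mathbb E_sf-\mathbb E_0f)\,d\nu(s)\Big]. \tag{19}$$

With hats, the first term is a multiple of the VarGrad update [15]. The second is a tempered and centered reweighted wake-sleep update [16]. Define

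$$D=\frac{B_\mu(\ell)}h=\frac12\Big[\psi''(0)+\int\big(\eta(s)-\eta(0)\big)\,d\nu(s)\Big]\ \ge\ \frac12\mathrm{Var}_q\ell. \tag{20}$$

**Lemma 3.** *Let $\operatorname{osc}\ell\le\Lambda$. For every $q$ and $f$:*

*(a) $J\le\kappa D$.*

*(b) $|B_\mu(f)|\le\frac h2\operatorname{osc}(f)\sqrt D$.*

*(c) $|B_{\boldsymbol\beta}(f)|\le\max_j\Delta_j\cdot\operatorname{osc}(f)\,(1+\sqrt\Lambda)\sqrt J$ for every schedule $\boldsymbol\beta$.*

*Proof.* (a) Let $\tau=\frac12\min\{h,1/\Lambda\}$. Since $\nu([1-\tau,1])=\tau^2/h^2$ and $\eta$ is nondecreasing,

$$D\ge\frac{\tau^2}{2h^2}\big(\eta(1-\tau)-\eta(0)\big).$$

Also $|\psi'''|=|\mathbb E_s(\ell-\eta)^3|\le\Lambda\psi''$, so $\psi''(s+\tau)\le e^{1/2}\psi''(s)$. Integrating over $[1-2\tau,1-\tau]$ gives

$$\eta(1)-\eta(1-\tau)\le2\big(\eta(1-\tau)-\eta(0)\big).$$

Hence $J\le3\big(\eta(1-\tau)-\eta(0)\big)\le6h^2D/\tau^2=\kappa D$.

(b) We have $|\mathrm{Cov}_s(f,\ell)|\le\frac12\operatorname{osc}(f)\sqrt{\psi''(s)}$. Integrating and applying the Cauchy–Schwarz inequality gives

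$$|\mathbb E_sf-\mathbb E_0f|\le\tfrac12\operatorname{osc}(f)\sqrt{\eta(s)-\eta(0)}.$$

Insert both bounds in (19), and use the concavity of the square root.

(c) We have $u_f''=(1-s)\,\mathbb E_s[(f-\mathbb E_sf)(\ell-\eta)^2]-2\,\mathrm{Cov}_s(f,\ell)$. So $|u_f''|\le\operatorname{osc}(f)(\psi''+\sqrt{\psi''})$, and its integral is at most $\operatorname{osc}(f)(J+\sqrt J)$. Now use (13), together with $0\le\beta^+(s)-s\le\max_j\Delta_j$ and $J\le\Lambda$. ∎

**One step.** Condition on the past and on the samples of round $t$, so that only $U$ is random. The quantities $\hat D_t$ and $\hat J_t$ do not depend on $U$.

Let $e_t=\log\big(p_{\theta_t}(x_t,\cdot)/q_{\phi_t^*}(\cdot|x_t)\big)$. Up to an additive constant,

$$\ell_t=e_t+\langle\phi_t^*-\phi_t,F(x_t,\cdot)\rangle,$$

so $\operatorname{osc}\ell_t\le\Lambda$. Also $\hat g_t=\hat B_{\boldsymbol\beta}(F(x_t,\cdot))$. Lemma 3(b) then gives

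$$\mathbb E_U\langle\hat g_t,\phi_t^*-\phi_t\rangle=\hat B_\mu(\ell_t-e_t)\ \ge\ h\Big(\hat D_t-\frac\epsilon2\sqrt{\hat D_t}\Big)\ \ge\ h\Big(\frac34\hat D_t-\frac{\epsilon^2}4\Big).$$

Every cell of the schedule has length at most $h$. Apply Lemma 3(c) to $\langle v,F(x_t,\cdot)\rangle$ for each unit vector $v$, and then apply Lemma 3(a). This gives

$$\|\hat g_t\|^2\le h^2(1+\sqrt\Lambda)^2\kappa\,\hat D_t.$$

Projection onto $\Phi$ does not increase the distance to $\phi_t^*$. Expanding the square and using the bound on $\alpha_t=h\gamma_t$, we obtain

$$\mathbb E_U\|\phi_{t+1}-\phi_t^*\|^2\ \le\ \|\phi_t-\phi_t^*\|^2-\alpha_t\hat D_t+\frac{\alpha_t\epsilon^2}2. \tag{21}$$

**Parts (a) and (b).** We sum as in the path-length analysis of [17]. Since $\Phi$ has diameter at most $R$,

$$\|\phi_{t+1}-\phi^*_{t+1}\|^2\le\|\phi_{t+1}-\phi_t^*\|^2+2R\,\|\phi^*_{t+1}-\phi^*_t\|.$$

Taking expectations in (21) and summing gives $\sum_{t\le T}\alpha_t\,\mathbb E\hat D_t\le C_T$.

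Given the past, (20) shows that the mean of $\hat D_t$ is at least $\frac12(1-1/S)\mathrm{Var}_{q_{\phi_t}}\ell_t\ge\frac14\mathrm{Var}_{q_{\phi_t}}\ell_t$. This proves (a). For $S=\infty$, Lemma 3(a) gives $J_t\le\kappa\hat D_t$, which proves (b).

**Part (c).** Let $\Phi^*$ be the nonempty compact convex set of parameters in $\Phi$ that represent the posterior. Apply (21) with $\phi_t^*$ equal to the point of $\Phi^*$ nearest to $\phi_t$. It shows that $\operatorname{dist}(\phi_t,\Phi^*)^2$ is a nonnegative supermartingale, so it converges almost surely.

Part (a), applied with a constant $\phi^*$, gives $\sum_t\alpha_t\mathrm{Var}_{q_{\phi_t}}\ell_t<\infty$ almost surely. Since $\sum_t\alpha_t=\infty$, the variance tends to zero along a subsequence. It is continuous on the compact set $\Phi$ and vanishes only on $\Phi^*$. The limit of the distance is therefore zero. ∎
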